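# Sharp minimax rates and efficient estimation for Wasserstein-Fréchet integrals of conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein-Fréchet integral of the conditional distributions of a scalar $Y$ given $X$ is the distribution whose quantile function is the average conditional quantile function. For scatterplot data on the unit square with positive, continuously differentiable densities, Gajardo, Müller and Zhou (2025) estimate it at the rate $n^{-2/3}$ in squared 2-Wasserstein distance. Under the same conditions we obtain the rate $n^{-1}$, with a Gaussian limit and the efficient variance. More generally, let $X\in[0,1]^d$ and $Y\in[0,1]$, let the design density and the conditional density be bounded above and away from zero, and let the conditional density be Hölder continuous of order $\alpha\in(0,1]$ in the response and of order $\beta>0$ in the predictor. We prove that the minimax risk in squared 2-Wasserstein distance has the exact order
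$$n^{-1}+\big\{n^{\beta}(\log n)^{\beta+d}\big\}^{-2(1+\alpha)/(2\beta+d)}.$$
The design density need not be smooth. The parametric rate is attainable on these classes if and only if $2\alpha\beta\ge d$, and our estimator is then efficient, also in the case of equality.

**MSC2020 subject classifications:** Primary 62G05; secondary 62G20, 62C20.

**Keywords and phrases:** conditional quantile, Fréchet integral, minimax rate, scatterplot data, semiparametric efficiency, Wasserstein barycenter.

## 1. Introduction and preliminaries

Barycenters in Wasserstein space (Agueh and Carlier, 2011) and Fréchet integrals (Petersen and Müller, 2016) summarize a family of distributions by a single distribution. Gajardo, Müller and Zhou (2025) applied these notions to the conditional distributions $\nu(x)$ of $Y$ given $X=x$. Their Wasserstein-Fréchet integral $\nu^*$ minimizes $\omega\mapsto E\,d_{\mathcal W}^2(\nu(X),\omega)$, where $d_{\mathcal W}$ is the 2-Wasserstein metric. Its quantile function is
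$$Q^*(t)=E\,Q_{Y|X}(t,X),\qquad t\in[0,1]. \tag{1}$$
In a location-scale regression model, $\nu^*$ retains the shape of the error distribution, which the ordinary marginal of $Y$ generally does not.

The main estimation result of that paper, its Theorem 3.1, concerns independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $[0,1]^2$. Its conditions (S1) and (S2) require the conditional density and the density of $X$ to be positive and continuously differentiable. A kernel plug-in estimator then has squared error $O_p(n^{-2/3})$. This rate is inherited from the estimated curves that are plugged into (1). Since (1) averages over $X$, one may ask whether $\nu^*$ can be estimated more accurately, and how much smoothness is needed.

We answer both questions for responses in $[0,1]$ and the Hölder classes of Section 2, which allow any dimension $d$, any order $\beta>0$ in the predictor and any order $\alpha\le1$ in the response. Under (S1) and (S2), a new estimator achieves the rate $n^{-1}$ and is efficient. For general $d$ we determine the minimax risk up to a constant factor. The idea is that the sine coefficients of $Q^*$ are integrals of entire functions of the conditional distribution function. We expand these to an order proportional to $\log n$ around a pilot estimate, and estimate the powers in the expansion from several resolutions at once.

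The closest minimax results concern a different sampling scheme, in which each of $n$ random distributions generates its own sample; see Bigot et al. (2018) and Peng et al. (2026). With $n'$ draws per distribution and $C^\alpha$ densities bounded away from zero, Bourarach, Heck and Patilea (2026) obtain the sharp rate $n^{-1/2}+n'^{-(1+\alpha)}+\{n'\log(2n)\}^{-(1+\alpha)/2}$ in $d_{\mathcal W}$. Like us, they debias a series expansion of the quantile function, project the result onto quantile functions, and prove lower bounds by matching moments. For scatterplot data $n'=1$, and their rate does not tend to zero. Information must be pooled across distinct conditional distributions, and the resulting bias has to be removed. For scatterplot data, the first-order correction for an averaged conditional quantile is known. Escanciano and Gazzei (2026, Example 4) include it in a general theory for finite-dimensional parameters, where asymptotic normality holds under conditions on a nonlinear remainder.

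Several of our tools come from the literature on nonlinear functionals. Expansions around a pilot appear in Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008), the last two with products of terms at different resolutions. Koltchinskii and Li (2023) estimate the factors of such expansions from independent subsamples. Polynomials of logarithmic degree and moment-matching priors were used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Truncation by total resolution level goes back to Smolyak (1963), and we use cross-fitting as in Chernozhukov et al. (2018). The step that gives the exact logarithmic factor here is to treat the resolution levels as coefficients of a power series. Cauchy's formula then controls the truncation error of all terms of the expansion simultaneously.

Section 2 introduces the model and two population identities. The estimator and the main results are in Section 3, followed by a discussion in Section 4. All proofs are in the Appendix.

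*Notation.* The density of $X$ is $f$. The conditional density, distribution function and quantile function are $p(y,x)$, $F(y,x)$ and $Q(t,x)$, and $q(t,x)=1/p(Q(t,x),x)$ is the conditional quantile density. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, so that $d_{\mathcal W}$ is the $\|\cdot\|$-distance between quantile functions. The orthogonal projection onto the span of $\sin(\pi kt)$, $1\le k\le j$, is $\Pi_j$.

## 2. Population Wasserstein-Fréchet integral and its influence function

Let $d\ge1$, $\alpha\in(0,1]$, $\beta>0$, $L\ge1$ and $m=\lceil\beta\rceil-1$. We denote by $\mathcal H(\alpha,\beta,L)$ the class of distributions $P$ of $(X,Y)$ on $[0,1]^d\times[0,1]$ that satisfy the following conditions.

(H1) $1/L\le f\le L$.

(H2) $1/L\le p\le L$, and $|p(y,x)-p(y',x)|\le L|y-y'|^\alpha$ for all $x,y,y'$.

(H3) For every $y$, the partial derivatives of $p(y,\cdot)$ of order at most $m$ are bounded by $L$, and those of order $m$ are Hölder continuous with exponent $\beta-m$ and constant $L$.

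By compactness, every distribution that satisfies (S1) and (S2) belongs to $\mathcal H(1,1,L)$ for some $L$.

The first identity removes the inversion of $F$ from the problem. A related representation, in terms of the laws of the values of the distribution functions, is Theorem 4.1 of Peng et al. (2026). Put $\psi_k(u)=\cos(\pi ku)$.

**Proposition 1.** *If $P\in\mathcal H(\alpha,\beta,L)$, then in $L^2[0,1]$*
$$Q^*(t)=t+\sum_{k\ge1}\frac{2\theta_k}{\pi k}\sin(\pi kt),\qquad \theta_k=E\int_0^1\psi_k(F(y,X))\,dy .$$
*Moreover $\sum_{k>J}\theta_k^2/k^2\le CJ^{-2-2\alpha}$ for all $J\ge1$, where $C$ depends only on $L$.*

Define
$$\varphi(t;x,y)=Q(t,x)-Q^*(t)+\big(t-1_{\{y\le Q(t,x)\}}\big)q(t,x).$$
The process $\varphi(\cdot\,;X,Y)$ is bounded and centered, with covariance
$$\Gamma(t,t')=\operatorname{Cov}\big(Q(t,X),Q(t',X)\big)+(t\wedge t'-tt')\,E\{q(t,X)q(t',X)\}.$$
Its total variance $\sigma^2(P)=\int_0^1\Gamma(t,t)\,dt$ lies between $1/(6L^2)$ and $1+L^2$. The next result verifies that $\varphi$ is the efficient influence function within our classes.

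**Proposition 2.** *Let $P\in\mathcal H(\alpha,\beta,L')$ with $L'<L$. Let $\zeta$ be bounded and measurable with $E\zeta(X)=0$, and let $g$ be a polynomial with $\int_0^1g(y,x)\,dy=0$ for all $x$. For small $|\tau|$, the distribution $P_\tau$ with design density $f(1+\tau\zeta)$ and conditional density $p+\tau g$ belongs to $\mathcal H(\alpha,\beta,L)$. This path has score $S=\zeta+g/p$, and*
$$\frac{d}{d\tau}Q^*_{P_\tau}(t)\Big|_{\tau=0}=E\{\varphi(t;X,Y)S\}$$
*uniformly in $t$. These scores form a dense linear subspace of the centered functions in $L^2(P)$.*

## 3. Empirical Wasserstein-Fréchet integrals

### 3.1. Preliminaries

The estimator uses $\beta$, $L$ and a lower bound $\alpha_0\in(0,1]$ for $\alpha$, but not $\alpha$ itself. Set
$$a_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad h=\Big\lceil\Big(\frac n{\log n}\Big)^{1/(2\beta+d)}\Big\rceil^{-1},\qquad h_\ell=2^{-\ell}h,$$
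$$c=\frac{\alpha_0^2\beta}{4(d+4)(2\beta+d)},\qquad K=\lfloor c\log n\rfloor,\qquad J=\lfloor\kappa K/a_n\rfloor ,$$
where $\kappa\in(0,1)$ is a small constant. Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ whose sizes differ by at most one, and write $n_3=|\mathcal D_3|$.

*Local interpolation.* Let $M=\binom{m+d}{d}$. Choose $M$ points of $(0,1)^d$ at which interpolation by polynomials of degree at most $m$ is uniquely solvable. By continuity, they are the centers of disjoint cubes $B_1,\dots,B_M\subset(0,1)^d$, of common volume $v$, with the following property: for any choice of one node in each cube, the Lagrange polynomials exist and are bounded on $[0,1]^d$ by a fixed constant. For a cube $I$, let $B_\mu(I)\subset I$ be the rescaled copy of $B_\mu$.

Given a block of $n'$ observations and a side length $s$ with $1/s\in\mathbb N$, partition $[0,1]^d$ into cubes $I$ of side $s$, and put $N=\lfloor n'vs^d/(2L)\rfloor$. Let $(X_{\mu i},Y_{\mu i})$, $i\le N$, be the first $N$ observations of the block whose predictor lies in $B_\mu(I)$. Let $\lambda_{1i},\dots,\lambda_{Mi}$ be the Lagrange polynomials for the nodes $X_{1i},\dots,X_{Mi}$. Define
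$$\tilde F(y,x)=\frac1N\sum_{i=1}^N\sum_{\mu=1}^M\lambda_{\mu i}(x)1_{\{Y_{\mu i}\le y\}},\qquad x\in I. \tag{2}$$
For $\beta\le1$ this is a local empirical distribution function.

*The pilot.* Let $\mathcal G$ be the set of distribution functions on $[0,1]$ whose density takes values in $[1/L,L]$ and is $\alpha_0$-Hölder with constant $L$. Fix a finite $a_n$-net of $\mathcal G$, contained in $\mathcal G$, for the supremum norm. Compute (2) from $\mathcal D_1$ with side $h$. For each $x$, let $\hat F(\cdot,x)$ be the first element of the net that is closest to this estimate in supremum norm.

*Powers of the pilot error.* For $1\le j\le K$ and $0\le\ell\le K$, take disjoint blocks of size $\lfloor2^{-\ell}n/(8\log n)\rfloor$ from $\mathcal D_2$. Let $\tilde F_{j\ell}$ be the estimator (2) computed from block $(j,\ell)$ with side $h_\ell$. For a power series $A(z)=\sum_iA_iz^i$, write $[A]_K=\sum_{i\le K}A_i$. Define, as functions of $(y,x)$,
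$$W_j(z)=\tilde F_{j0}-\hat F+\sum_{\ell=1}^K(\tilde F_{j\ell}-\tilde F_{j,\ell-1})z^\ell,\qquad U_r=[W_1\cdots W_r]_K,\qquad U_0=1 .$$
Then $U_r$ estimates $(F-\hat F)^r$, using only products whose resolution levels add up to at most $K$. Let $V_0=1$ and, for $1\le r\le K$,
$$V_r(y;X,Y)=rU_{r-1}(y,X)\big\{1_{\{Y\le y\}}-\hat F(y,X)\big\}-(r-1)U_r(y,X).$$
This combination also estimates $(F-\hat F)^r$, and it cancels the part of the bias that is linear in the interpolation error.

*The estimator.* Put
$$T_{rk}=\frac1{n_3}\sum_{i\in\mathcal D_3}\int_0^1\psi_k^{(r)}(\hat F(y,X_i))\,V_r(y;X_i,Y_i)\,dy,\qquad \hat\theta_k=\sum_{r=0}^K\frac{T_{rk}}{r!},$$
$$\tilde Q(t)=t+\sum_{k=1}^J\frac{2\hat\theta_k}{\pi k}\sin(\pi kt).$$
Compute $\tilde Q$ for the three cyclic permutations of $(\mathcal D_1,\mathcal D_2,\mathcal D_3)$ and average the results with weights $n_3/n$. Let $\hat Q^*$ be the $L^2$ projection of this average onto the closed convex set $\mathcal Q$ of nondecreasing functions from $(0,1)$ to $[0,1]$. Let $\hat\nu^*$ be the distribution with quantile function $\hat Q^*$. If there are too few observations for one of the steps, set $\hat Q^*(t)=t$.

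### 3.2. Rates of convergence for scatterplot data

Write $\bar\varphi_n=n^{-1}\sum_{i=1}^n\varphi(\cdot\,;X_i,Y_i)$ and
$$\rho_n=\Big(\frac{a_n}{\log n}\Big)^{2+2\alpha}=\big\{n^{\beta}(\log n)^{\beta+d}\big\}^{-2(1+\alpha)/(2\beta+d)}.$$
All our upper bounds follow from one expansion.

**Theorem 3.1.** *Let $d\ge1$, $\beta>0$, $L>1$ and $\alpha_0\in(0,1]$. There are positive constants $\kappa,\eta,C,n_0$, depending only on these quantities, such that for all $n\ge n_0$ and $\alpha\in[\alpha_0,1]$,*
$$\sup_{P\in\mathcal H(\alpha,\beta,L)}E_P\big\|\hat Q^*-Q^*-\bar\varphi_n\big\|^2\le C\big(\rho_n+n^{-1-\eta}\big).$$

In what follows, $\hat\nu^*$ is computed with this $\kappa$ and with some $\alpha_0\le\alpha$. The term $\rho_n$ cannot be improved, even by a logarithmic factor.

**Theorem 3.2.** *Let $d\ge1$, $\alpha\in(0,1]$, $\beta>0$ and $L>1$. As $n\to\infty$,*
$$\inf_{\hat\nu}\ \sup_{P\in\mathcal H(\alpha,\beta,L)}E_P\,d_{\mathcal W}^2(\hat\nu,\nu^*)\asymp n^{-1}+\rho_n ,$$
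*where the infimum is over all estimators. The estimator $\hat\nu^*$ attains this order.*

The minimax risk is therefore of order $n^{-1}$ exactly when $2\alpha\beta\ge d$. For a Lipschitz conditional density, that is, $\alpha=\beta=1$, its order is $n^{-1}$ for $d\le2$ and $n^{-4/(d+2)}(\log n)^{-4(d+1)/(d+2)}$ for $d\ge3$. The lower bound $\rho_n$ is proved with $X$ uniform, so knowledge of the design would not reduce this term.

### 3.3. Limit distribution and efficiency

When $2\alpha\beta=d$, the logarithmic factor still makes $\rho_n=o(n^{-1})$. The following result thus covers the entire parametric range.

**Theorem 3.3.** *Let $\alpha\in(0,1]$, $\beta>0$, $L>1$ and $\mathcal H=\mathcal H(\alpha,\beta,L)$.*

*(i) If $2\alpha\beta\ge d$, then for each $P\in\mathcal H$, $\sqrt n(\hat Q^*-Q^*)$ converges in distribution in $L^2[0,1]$ to a centered Gaussian process with covariance $\Gamma$. Furthermore,*
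$$\sup_{P\in\mathcal H}\Big|\frac{nE_P\,d_{\mathcal W}^2(\hat\nu^*,\nu^*)}{\sigma^2(P)}-1\Big|\to0 .$$

*(ii) Let $P\in\mathcal H(\alpha,\beta,L')$ with $L'<L$, and let $\delta>0$. Every sequence of estimators $\hat\nu_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P'\in\mathcal H,\ \mathrm{TV}(P',P)\le\delta}\frac{nE_{P'}\,d_{\mathcal W}^2(\hat\nu_n,\nu^*_{P'})}{\sigma^2(P')}\ge1 .$$

Conditions (S1) and (S2) do not specify a bound $L$. Letting $L$ grow slowly with $n$ gives the direct improvement of Theorem 3.1 of Gajardo, Müller and Zhou (2025), whose setting is $d=1$.

**Corollary 3.1.** *Let $d\in\{1,2\}$. There is a single sequence of estimators $\hat\nu_n$, with quantile functions $\hat Q_n$, such that the following holds whenever $f$ and $p$ are positive and continuously differentiable on $[0,1]^d$ and $[0,1]^{d+1}$, respectively:*
$$nE\,d_{\mathcal W}^2(\hat\nu_n,\nu^*)\to\sigma^2(P),$$
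*and $\sqrt n(\hat Q_n-Q^*)$ has the Gaussian limit of Theorem 3.3(i).*

## 4. Discussion

With scatterplot data, the Wasserstein-Fréchet integral can be estimated more accurately than the conditional distributions that it averages. On the classes considered here, the two kinds of smoothness enter the threshold for parametric estimation only through their product. Smoothness in $x$ determines the highest frequency at which $Q^*$ can be recovered, which is of order $\log n/a_n$. Smoothness in $y$ determines how much of $Q^*$ lies beyond that frequency.

The results have some limits. For conditional densities of smoothness $\alpha>1$, the upper bounds for $\alpha=1$ apply, but we do not claim that they are sharp. We do not treat unbounded responses or adaptation to $\beta$. Finally, the estimator is designed to establish what is attainable, and its constants are not tuned for moderate samples. We make no claim about the exact rate of the kernel plug-in estimator.

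## Appendix A: Proofs of theorems and ancillary results

Throughout, $C$ denotes a constant that may change between occurrences and depends only on $d,\beta,L,\alpha_0$. In Lemmas A.3 and A.4 the constants do not depend on $\kappa$, which is chosen afterwards. We assume that $n$ is sufficiently large.

If a distribution function on $[0,1]$ has a density with values in $[1/L,L]$ that is $\gamma$-Hölder with constant $L$, then the derivative of its inverse has values in $[1/L,L]$ and is $\gamma$-Hölder with constant $L^4$. We use this for $q(\cdot,x)$ and for its pilot counterpart.

### A.1. Proof of Propositions 1 and 2

For a 2-periodic function $g$, write $g^\wedge(k)=\int_{-1}^1e^{i\pi ku}g(u)\,du$. Unless stated otherwise, a function on $[0,1]$ is extended by zero to $(-1,0)$ and then periodically.

**Lemma A.1.** *Let $g$ be a square integrable 2-periodic random function, and let $\gamma\in(0,1]$. Suppose that $E\int_{-1}^1|g(u+\tau)-g(u)|^2du\le S^2\tau^{2\gamma}$ for $0<\tau\le1/2$. Then, for $j\ge0$,*
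$$\sum_{2^j\le k<2^{j+1}}E|g^\wedge(k)|^2\le S^22^{-2j\gamma}. \tag{3}$$
*For $r\ge2$ and $J\ge1$, with an absolute constant $C$,*
$$\sum_{k=1}^Jk^{2r-2}E|g^\wedge(k)|^2\le CS^2J^{2r-2-2\gamma}\log(2J). \tag{4}$$

*Proof of Lemma A.1.* By Parseval's identity,
$$\sum_{k\in\mathbb Z}|e^{-i\pi k\tau}-1|^2E|g^\wedge(k)|^2\le2S^2\tau^{2\gamma}.$$
For $\tau=2^{-j-1}$ and $2^j\le k<2^{j+1}$, the first factor is at least 2. This gives (3). For (4), use $k^{2r-2}\le J^{2r-2-2\gamma}k^{2\gamma}$, and note that each dyadic block contributes at most $4S^2$ to $\sum_kk^{2\gamma}E|g^\wedge(k)|^2$. □

*Proof of Proposition 1.* The derivative of $Q^*$ is $q^*=Eq(\cdot,X)$, and $Q^*(t)-t$ vanishes at 0 and 1. Integration by parts and the substitution $t=F(y,x)$ give
$$\int_0^1\{Q^*(t)-t\}\sin(\pi kt)\,dt=\frac1{\pi k}\int_0^1q^*(t)\cos(\pi kt)\,dt=\frac{\theta_k}{\pi k}.$$
The even 2-periodic extension of $q^*$ is $\alpha$-Hölder and has Fourier coefficients $2\theta_k$. The tail bound follows by summing (3) with $\gamma=\alpha$ and weights $2^{-2j}$. □

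*Proof of Proposition 2.* Membership in the class follows from $L'<L$. The likelihood ratio is $(1+\tau\zeta)(1+\tau g/p)$ with bounded $\zeta$ and $g/p$, so the path is differentiable in quadratic mean with score $S$.

Let $G(y,x)=\int_0^yg(w,x)\,dw$. The conditional quantile $Q_\tau$ solves $F(Q_\tau,x)+\tau G(Q_\tau,x)=t$. Hence $Q_\tau-Q=O(|\tau|)$ and, by (H2),
$$Q_\tau=Q-\tau q\,G(Q,x)+O(|\tau|^{1+\alpha})$$
uniformly in $(t,x)$. The derivative of $Q^*_{P_\tau}(t)$ is therefore
$$E\{Q(t,X)\zeta(X)\}-E\{q(t,X)G(Q(t,X),X)\}.$$
Conditioning on $X$ shows that this equals $E(\varphi S)$.

Finally, write a centered $u\in L^2(P)$ as $E(u|X)+u_1$. The first term is a limit of admissible functions $\zeta$. The function $u_1p$ is square integrable and has zero integral in $y$. Approximating it by polynomials and subtracting their integrals in $y$ shows that it is a limit of admissible functions $g$. □

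### A.2. Proof of the expansion

Write $a=a_n$ and $b=a^{1/(1+\alpha_0)}$, so that $a\le b\le1$. The tuning parameters satisfy
$$h^\beta\le a,\qquad h^da^2\le\frac{\log n}n,\qquad 1\le Ja\le\kappa K,\qquad J\le n,\qquad 2^{(d+4)K}\le a^{-\alpha_0^2/4}. \tag{5}$$
Since $nh^d\asymp a^{-2}\log n$, the pilot uses $N\asymp a^{-2}\log n$ replicates. By (5), the number $N_\ell$ of replicates in $\tilde F_{j\ell}$ satisfies
$$N_\ell\ge2^{-(d+1)\ell}a^{-2}/C\ge a^{-1}/C. \tag{6}$$

For the analysis, continue each block used in (2) by an independent infinite sample from $P$, and select the first $N$ observations in each $B_\mu(I)$ from the continued block. The subsequences of an i.i.d. sequence that fall in disjoint sets are independent, and each is i.i.d. from the corresponding conditional law. The selected observations are thus independent across blocks, cubes, $\mu$ and $i$.

In an original block, the count in $B_\mu(I)$ is binomial with mean at least $2N$. By Chernoff's inequality, it is smaller than $N$ with probability at most $e^{-N/4}$. There are $O(n\log^2n)$ such counts. By (6), the estimators computed from the original and the continued blocks therefore agree except on an event of probability $O(n^{-2})$. Until the proof of Theorem 3.1 we work with the continued blocks and with one of the three cyclic permutations.

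**Lemma A.2.** *Let $\tilde F$ be given by (2) with side $s$, and put $F_{(s)}=E\tilde F$, which does not depend on $N$. Uniformly in $x$:*

*(i) $F_{(s)}(\cdot,x)-F(\cdot,x)$ vanishes at 0 and 1 and has Lipschitz constant at most $Cs^\beta$.*

*(ii) $\operatorname{Var}\{\tilde F(y,x)-\tilde F(y',x)\}\le C|y-y'|/N$.*

*(iii) If $N\le n$ and $s^{-d}\le n$, then $\sup_{y,x}|\tilde F-F_{(s)}|\le C(\log n/N)^{1/2}$ with probability at least $1-n^{-2}$.*

*Proof of Lemma A.2.* Conditioning on the nodes gives
$$F_{(s)}(y,x)-F(y,x)=\int_0^yE\Big\{\sum_\mu\lambda_{\mu1}(x)p(w,X_{\mu1})-p(w,x)\Big\}dw .$$
Interpolation reproduces the Taylor polynomial of $p(w,\cdot)$ of degree $m$, and the weights are bounded. By (H3), the integrand is at most $Cs^\beta$ in absolute value. The difference vanishes at $y=1$ because the weights sum to one. This proves (i).

For $y'<y$, the increment in (ii) is an average of $N$ i.i.d. terms. Each is bounded by $C\sum_\mu1_{\{y'<Y_{\mu i}\le y\}}$, whose second moment is at most $C|y-y'|$.

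For (iii), $\tilde F-F_{(s)}$ is a polynomial of degree at most $m$ in $x$ on each cube $I$. It thus suffices to bound it at the centers of the $B_\mu(I)$. At such a point, separating the positive and negative parts of the weights writes $\tilde F$ as a difference of two nondecreasing functions of $y$. Each is an average of $N$ bounded i.i.d. terms and has a $C$-Lipschitz mean. By monotonicity, restricting $y$ to the grid $\{i/n\}$ changes the supremum of the centered functions by at most $C/n$. Hoeffding's inequality and a union bound over $O(n^2)$ points finish the proof. □

Let $\Delta=F-\hat F$. As $F(\cdot,x)\in\mathcal G$, Lemma A.2 and the definition of $\hat F$ show that $\sup|\Delta|\le Ca$ on an event $\mathcal A$ of probability at least $1-n^{-2}$. The derivative $\partial_y\Delta$ is $\alpha_0$-Hölder with constant $2L$. Applying the mean value theorem on intervals of length $b$, and using $b^{\alpha_0}=a/b$, we obtain on $\mathcal A$
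$$|\Delta|\le Ca,\qquad|\partial_y\Delta|\le Ca/b=Cb^{\alpha_0}. \tag{7}$$
In the next three lemmas, all expectations are conditional on the pilot, and we assume that $\mathcal A$ holds.

**Lemma A.3.** *If $\kappa$ is sufficiently small, then*
$$\sum_{k=1}^Jk^{-2}(E\hat\theta_k-\theta_k)^2\le C\big(J^{-2-2\alpha}+n^{-2}\big).$$

*Proof of Lemma A.3.* Let $F_\ell=F_{(h_\ell)}$ for every $\ell\ge0$, and define
$$D(z)=F_0-F+\sum_{\ell\ge1}(F_\ell-F_{\ell-1})z^\ell .$$
By Lemma A.2(i), the coefficient of $z^\ell$ vanishes at $y=0,1$ and has Lipschitz constant at most $Ca2^{-\beta\ell}$ in $y$. So $D$ is analytic for $|z|<2^\beta$, and $D(1)=0$ by telescoping. On the circle $|z|=R:=2^{\beta/2}$, both $|D|$ and its Lipschitz constant in $y$ are at most $Ca$.

For $j\ge1$ the coefficients of $D^j$ sum to zero, so Cauchy's formula gives
$$[D^j]_K=-\frac1{2\pi i}\oint_{|z|=R}\frac{D(z)^j}{z^{K+1}(z-1)}\,dz .$$
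Thus $[D^j]_K$ vanishes at $y=0,1$, and
$$\big|[D^j]_K\big|+\operatorname{Lip}_y\big([D^j]_K\big)\le R^{-K}(Ca)^j,\qquad j\ge1. \tag{8}$$

The $W_j$ are independent, and $EW_j$ agrees with $\Delta+D$ up to degree $K$. Hence $EU_r=[(\Delta+D)^r]_K$. The binomial formula and the identity $r\binom{r-1}j=(r-j)\binom rj$ yield
$$E(V_r\mid X=x)=v_r:=\sum_{j=0}^r(1-j)\binom rj\Delta^{r-j}[D^j]_K,\qquad 0\le r\le K .$$
Define $v_r$ by the same formula for $r>K$. By (7) and (8), $|v_r|\le(Ca)^r$. Also $|\psi_k^{(r)}|\le(\pi k)^r$. The following series therefore converges absolutely, and summing first over $r-j$ gives, by Taylor's formula,
$$\sum_{r\ge0}\frac{\psi_k^{(r)}(\hat F)}{r!}v_r=\psi_k(F)+\sum_{j\ge2}\frac{1-j}{j!}\psi_k^{(j)}(F)[D^j]_K. \tag{9}$$
After integration over $y$ and $X$, the terms with $r\le K$ on the left give $E\hat\theta_k$, and the first term on the right gives $\theta_k$.

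For $k\le J$, the terms with $r>K$ contribute at most
$$\sum_{r>K}\frac{(C_1Ja)^r}{r!}\le\sum_{r>K}(eC_1\kappa)^r\le2e^{-(K+1)/c}\le\frac2n, \tag{10}$$
for a constant $C_1$, provided that $eC_1\kappa\le e^{-1/c}$.

For the remaining terms in (9), substitute $u=F(y,x)$ to get
$$E\int_0^1\psi_k^{(j)}(F)[D^j]_K\,dy=\int_0^1\psi_k^{(j)}(u)g_j(u)\,du,\qquad g_j(u)=E\big\{[D^j]_K(Q(u,X),X)\,q(u,X)\big\}.$$
The absolute value of this integral is at most $(\pi k)^j|g_j^\wedge(k)|$. By (8) and (H2), $g_j$ is $\alpha$-Hölder with constant $R^{-K}(Ca)^j$. It vanishes at 0 and 1, so its extension has the same property.

Apply (4) with $\gamma=\alpha$, and then Minkowski's inequality. In the norm $(\sum_{k\le J}k^{-2}|\cdot|^2)^{1/2}$, the sum over $j\ge2$ contributes at most
$$C\sqrt{\log n}\,J^{-1-\alpha}R^{-K}\sum_{j\ge2}\frac{(C_2Ja)^j}{j!}\le C\sqrt{\log n}\,J^{-1-\alpha}R^{-K}e^{C_2\kappa K},$$
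for a constant $C_2$. If $C_2\kappa\le(\log R)/2$, this is at most $CJ^{-1-\alpha}$, because $R^{-K/2}$ decays like a power of $n$. Together with (10), this proves the lemma. □

**Lemma A.4.** *If $\kappa$ is sufficiently small, then*
$$\sum_{k=1}^Jk^{-2}\operatorname{Var}\Big(\sum_{r=2}^K\frac{T_{rk}}{r!}\Big)\le Cn^{-1}a^{\alpha_0^2/4}\log^2n .$$

*Proof of Lemma A.4.* For a random process $\xi$ on $[0,1]$, define
$$\|\xi\|_*=\sup_y\{E\xi(y)^2\}^{1/2}+\sup_{y\ne y'}\Big\{\frac{b\,E|\xi(y)-\xi(y')|^2}{|y-y'|}\Big\}^{1/2}.$$
This norm satisfies $\|\xi\xi'\|_*\le\|\xi\|_*\|\xi'\|_*$ when $\xi$ and $\xi'$ are independent.

Fix $x$. By (7), $\|\Delta(\cdot,x)\|_*\le Ca$. By Lemma A.2(i), (ii) and (6), $\|\tilde F_{j\ell}-F\|_*\le Ca2^{(d+1)\ell/2}$. The same bound then holds for the coefficient of $z^\ell$ in $W_j$. Now $U_r$ is a sum of $\binom{K+r}r\le2^{K+r}$ products of $r$ independent coefficients, whose levels add up to at most $K$. Hence
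$$\|U_r\|_*\le\Lambda(Ca)^r,\qquad\Lambda=2^{(d+3)K/2}.$$
Let $Y$ have density $p(\cdot,x)$ and be independent of $\mathcal D_2$. Then $\|1_{\{Y\le\cdot\}}-\hat F(\cdot,x)\|_*\le C$. The mean of $V_r$ over $Y$ is $\bar V_r=rU_{r-1}\Delta-(r-1)U_r$. For $r\ge2$ we conclude that
$$\|V_r(\cdot\,;x,Y)\|_*\le\Lambda(Ca)^{r-1},\qquad\|\bar V_r(\cdot,x)\|_*\le\Lambda(Ca)^r. \tag{11}$$

Let $\hat Q(\cdot,x)$ be the inverse of $\hat F(\cdot,x)$ and $\hat q(\cdot,x)$ the derivative of this inverse. Given $\xi$, put $g(u)=\xi(\hat Q(u,x))\hat q(u,x)$. For $0<\tau\le1/2$,
$$E\int_{-1}^1|g(u+\tau)-g(u)|^2du\le C\|\xi\|_*^2\big\{\min(\tau/b,1)+\tau^{2\alpha_0}+\tau\big\}\le C\|\xi\|_*^2(\tau/b)^{\alpha_0}.$$
The three terms come from the increments of $\xi$, the increments of $\hat q$ and the endpoints. Substituting $u=\hat F(y,x)$ and applying (4) with $\gamma=\alpha_0/2$, we find for $r\ge2$
$$\sum_{k=1}^Jk^{-2}E\Big\{\int_0^1\psi_k^{(r)}(\hat F(y,x))\xi(y)\,dy\Big\}^2\le C\pi^{2r}J^{2r-2}(Jb)^{-\alpha_0}(\log n)\,\|\xi\|_*^2. \tag{12}$$

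Decompose the variance of $T_{rk}$ by conditioning on $\mathcal D_2$, including the continuations of its blocks. First,
$$E\operatorname{Var}(T_{rk}\mid\mathcal D_2)\le\frac1{n_3}E\Big\{\int_0^1\psi_k^{(r)}(\hat F(y,X))V_r(y;X,Y)\,dy\Big\}^2 .$$
Second, with $A(x)=\int_0^1\psi_k^{(r)}(\hat F(y,x))\bar V_r(y,x)\,dy$, we have $E(T_{rk}\mid\mathcal D_2)=\sum_I\int_IAf$, where $I$ runs over the cubes of side $h$. The partitions are nested, so the summands are independent. The Cauchy-Schwarz inequality and (H1) give
$$\operatorname{Var}E(T_{rk}\mid\mathcal D_2)\le Lh^d\int E\{A(x)^2\}f(x)\,dx .$$
Combining these two bounds with (11), (12) and $h^da^2\le\log n/n$ yields, for a constant $C_3$,
$$\sum_{k=1}^Jk^{-2}\operatorname{Var}T_{rk}\le\frac{C\log^2n}n\,\Lambda^2(Jb)^{-\alpha_0}(C_3Ja)^{2r-2}.$$
If $C_3\kappa\le(\log2)/2$, then $\sum_{r\ge2}(C_3Ja)^{r-1}/r!\le2^{K/2}$. By Minkowski's inequality, the quantity in the lemma is at most
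$$Cn^{-1}(\log^2n)\,2^{(d+4)K}(Jb)^{-\alpha_0}.$$
Finally $Jb\ge b/a\ge a^{-\alpha_0/2}$, and the last inequality in (5) completes the proof. □

We now fix $\kappa$ so that Lemmas A.3 and A.4 hold. Let $\bar\varphi^{(3)}$ be the average of $\varphi(\cdot\,;X_i,Y_i)$ over $\mathcal D_3$, and put
$$\tilde Q_1(t)=\sum_{k=1}^J\frac{2(T_{0k}+T_{1k})}{\pi k}\sin(\pi kt).$$

**Lemma A.5.** *For all $j\ge1$, $E\|\varphi-\Pi_j\varphi\|^2\le Cj^{-\alpha_0}$. Moreover,*
$$E\big\|\tilde Q_1-E\tilde Q_1-\bar\varphi^{(3)}\big\|^2\le Cn^{-1}\big(b^{2\alpha_0}+a+J^{-\alpha_0}\big).$$

*Proof of Lemma A.5.* The process $\varphi$ is bounded, and $E|\varphi(t)-\varphi(t')|^2\le C|t-t'|^{\alpha_0}$. The first claim follows by summing (3) with $\gamma=\alpha_0/2$.

For the second claim, define
$$\hat\Phi(t;x,y)=\hat Q(t,x)+\big(t-1_{\{y\le\hat Q(t,x)\}}\big)\hat q(t,x),$$
and let $\bar\Phi$ be its average over $\mathcal D_3$. Substitute $t=\hat F(y,X_i)$ in $T_{0k}$ and $T_{1k}$, and integrate by parts in $T_{0k}$. This gives
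$$T_{0k}+T_{1k}=\pi k\int_0^1\sin(\pi kt)\{\bar\Phi(t)-t\}\,dt .$$
Therefore $\tilde Q_1-E\tilde Q_1=\Pi_J(\bar\Phi-E\bar\Phi)$.

By (7), $|\hat Q-Q|\le Ca$, and
$$|\hat q-q|\le C\big(\sup|\partial_y\Delta|+|\hat Q-Q|^{\alpha_0}\big)\le Cb^{\alpha_0}.$$
For each $t$, the indicators in $\hat\Phi$ and $\varphi$ differ with probability at most $Ca$. Hence $E\|\hat\Phi-Q^*-\varphi\|^2\le C(b^{2\alpha_0}+a)$. Since $\bar\Phi-E\bar\Phi-\bar\varphi^{(3)}$ is the centered average of $n_3$ independent copies of $\hat\Phi-Q^*-\varphi$, its mean squared norm is at most $C(b^{2\alpha_0}+a)/n$. The first claim bounds $E\|\bar\varphi^{(3)}-\Pi_J\bar\varphi^{(3)}\|^2$ by $CJ^{-\alpha_0}/n$. □

*Proof of Theorem 3.1.* We have $J\asymp\log n/a_n$, so $J^{-2-2\alpha}\le C\rho_n$. Proposition 1 and Lemma A.3 bound $\|E\tilde Q-Q^*\|^2$, while Lemmas A.4 and A.5 bound $E\|\tilde Q-E\tilde Q-\bar\varphi^{(3)}\|^2$. For some $\eta>0$, conditionally on the pilot and on $\mathcal A$, they give
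$$E\|\tilde Q-Q^*-\bar\varphi^{(3)}\|^2\le C(\rho_n+n^{-1-\eta}).$$

Let $\bar Q$ be the weighted average of the three versions of $\tilde Q$, and put $Z=Q^*+\bar\varphi_n$. Let $\mathcal E$ be the event that no continuation of a block is needed and that $\mathcal A$ holds for all three permutations. Then $P(\mathcal E^c)=O(n^{-2})$. The weighted average of the three versions of $\bar\varphi^{(3)}$ is $\bar\varphi_n$. By convexity, now for the unconditional expectation,
$$E\big(\|\bar Q-Z\|^21_{\mathcal E}\big)\le C(\rho_n+n^{-1-\eta}). \tag{13}$$
As $\hat Q^*$ and $Z$ are bounded, the event $\mathcal E^c$ contributes $O(n^{-2})$ to $E\|\hat Q^*-Z\|^2$.

Projection onto $\mathcal Q$ is nonexpansive, so on $\mathcal E$
$$\|\hat Q^*-Z\|\le\|\bar Q-Z\|+\operatorname{dist}(Z,\mathcal Q).$$
Take $j=\lfloor n^{1/4}\rfloor$. The function $\Pi_j\bar\varphi_n$ vanishes at 0 and 1, and its derivative is bounded by $Cj^{3/2}\|\bar\varphi_n\|$. If this bound is at most $1/L$, then $Q^*+\Pi_j\bar\varphi_n\in\mathcal Q$, because $q^*\ge1/L$. Otherwise we use $\operatorname{dist}(Z,\mathcal Q)\le\|\bar\varphi_n\|\le Cj^{3/2}\|\bar\varphi_n\|^2$. Boundedness of $\varphi$ gives $E\|\bar\varphi_n\|^4\le Cn^{-2}$. With Lemma A.5,
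$$E\operatorname{dist}^2(Z,\mathcal Q)\le Cn^{-1}j^{-\alpha_0}+Cj^3n^{-2}\le Cn^{-1-\alpha_0/4}.$$
Together with (13), this proves the theorem after decreasing $\eta$ if necessary. □

### A.3. Proof of the efficiency results

*Proof of Theorem 3.3.* If $2\alpha\beta\ge d$, then $n\rho_n\to0$. Part (i) follows from Theorem 3.1, the central limit theorem for bounded i.i.d. elements of a separable Hilbert space, and the identity $nE\|\bar\varphi_n\|^2=\sigma^2(P)$.

For (ii), we use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) in the following form. Suppose that an $\mathbb R^j$-valued functional $\Psi$ is differentiable at $P$ along paths $P_{\tau,S}$ that are differentiable in quadratic mean and whose scores $S$ form a linear space. Let $\tilde\Psi$ be its efficient influence function. Then all estimators $T_n$ satisfy
$$\sup_{\mathcal S}\ \liminf_{n\to\infty}\ \max_{S\in\mathcal S}\ nE_{P_{1/\sqrt n,S}}\big|T_n-\Psi(P_{1/\sqrt n,S})\big|^2\ge E_P|\tilde\Psi|^2,$$
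where $\mathcal S$ runs over the finite sets of scores.

Apply this to the paths of Proposition 2 and to the first $j$ coefficients of $Q^*$ in the orthonormal sine basis. The scores are dense, so $\tilde\Psi$ consists of the corresponding coefficients of $\varphi$, and $E|\tilde\Psi|^2=E\|\Pi_j\varphi\|^2$. By Bessel's inequality, the squared Wasserstein loss dominates the squared error in these coefficients. Along each path, $P_\tau\in\mathcal H$ and $\mathrm{TV}(P_\tau,P)\le\delta$ for small $\tau$, and $\sigma^2(P_\tau)\to\sigma^2(P)$ by dominated convergence. The limit inferior in (ii) is therefore at least $E\|\Pi_j\varphi\|^2/\sigma^2(P)$. Let $j\to\infty$. □

*Proof of Corollary 3.1.* For each integer $L\ge2$, let $\hat Q^*_L$ be the estimator for $\alpha_0=\beta=1$ and this $L$. As $d\le2$, Theorem 3.1 provides a strictly increasing sequence $n_L$ such that
$$\sup_{P\in\mathcal H(1,1,L)}nE_P\|\hat Q^*_L-Q^*-\bar\varphi_n\|^2\le1/L\qquad\text{for all }n\ge n_L .$$
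Set $\hat Q_n=\hat Q^*_L$ for $n_L\le n<n_{L+1}$. A distribution as in the corollary lies in $\mathcal H(1,1,L)$ for all large $L$. Hence $nE\|\hat Q_n-Q^*-\bar\varphi_n\|^2\to0$, and both conclusions follow as in Theorem 3.3(i). □

### A.4. Proof of the minimax rate

*Proof of Theorem 3.2.* The upper bound follows from Theorem 3.1 and $E\|\bar\varphi_n\|^2\le C/n$. The lower bound of order $n^{-1}$ follows from Theorem 3.3(ii) at the uniform distribution, which lies in $\mathcal H(\alpha,\beta,1)$. It remains to prove the lower bound of order $\rho_n$.

*Construction.* Let $X$ be uniform. Fix a smooth function $\chi$ on $[0,1]$ with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[1/8,7/8]$. Fix a smooth function $w$ with compact support in $(0,1)^d$ and values in $[0,1]$, equal to 1 on a set of volume at least $3/4$. For each cube $I$ of side $h$, let $w_I$ be the rescaled copy of $w$ supported in $I$.

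Let $c_1,c_2>0$ be small constants and $K_0=\lceil\log n\rceil$. Let $\omega$ be the smallest positive multiple of $4\pi$ for which
$$A:=\pi K_0/\omega\le c_2h^\beta .$$
Then $\omega\asymp\log n/a_n$. For integers $\vartheta_I\in\{0,\dots,K_0\}$, define
$$\Theta(x)=\frac\pi\omega\sum_I\vartheta_Iw_I(x),\qquad Q_0(u)=u+c_1\omega^{-1-\alpha}\sin(\omega u).$$
Given $X=x$, let $\xi$ have density $1+\Theta(x)\chi'(u)$ on $[0,1]$, and put $Y=Q_0(\xi)$. Then
$$p(y,x)=\frac{1+\Theta(x)\chi'(u)}{Q_0'(u)},\qquad u=Q_0^{-1}(y).$$
We have $|Q_0'-1|\le c_1$, and $Q_0'$ is $\alpha$-Hölder with constant $2c_1$. Since $0\le\Theta\le A\le c_2h^\beta$ and the bumps have width $h$, the derivatives of $\Theta$ up to order $m$ and the Hölder constants in (H3) are at most $Cc_2$. As $L>1$, all these distributions belong to $\mathcal H(\alpha,\beta,L)$ when $c_1$ and $c_2$ are small.

Let $\pi_0$ and $\pi_1$ be the Binomial$(K_0,1/2)$ distribution conditioned on even and on odd values, respectively. They have the same moments of every order $r<K_0$, because $\sum_j(-1)^j\binom{K_0}jj^r=0$. Under hypothesis $\iota\in\{0,1\}$, draw the $\vartheta_I$ independently from $\pi_\iota$.

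*Separation.* For large $n$ we have $A\le1/8$. The conditional distribution function of $\xi$ is $u+\Theta(x)\chi(u)$, so
$$Q(t,x)=Q_0(t-\Theta(x)),\qquad t\in[1/4,3/4].$$
This interval contains a whole number of periods of $\sin(\omega t)$. Consequently,
$$\lambda(Q^*):=\int_{1/4}^{3/4}\{Q^*(t)-t\}\sin(\omega t)\,dt=\frac{c_1}4\omega^{-1-\alpha}\int\cos\{\omega\Theta(x)\}\,dx .$$
Under hypothesis $\iota$, $\cos(\omega\Theta)=(-1)^\iota$ on a set of volume at least $3/4$. With probability one under the prior, we therefore have
$$(-1)^\iota\lambda(Q^*)\ge\epsilon:=c_1\omega^{-1-\alpha}/8. \tag{14}$$

*Total variation.* The map $Q_0$ is a bijection that does not depend on the $\vartheta_I$, so we may replace the $Y_i$ by the $\xi_i$. Given the design, the observations in different cubes are independent under either mixture. In a cube $I$ that contains $N_I$ points, their density under hypothesis $\iota$ is
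$$\int\prod_{i:X_i\in I}\Big\{1+\frac{\pi\vartheta}\omega w_I(X_i)\chi'(\xi_i)\Big\}\,d\pi_\iota(\vartheta).$$
Expand the product. Since $\int_0^1\chi'=0$, the functions $\prod_{i\in S}\chi'(\xi_i)$ for distinct index sets $S$ are orthogonal with respect to Lebesgue measure. The $r$th moments of $\pi\vartheta/\omega$ under the two priors agree for $r<K_0$ and always differ by at most $A^r$. The squared $L^2$ distance between the two densities is thus at most
$$\sum_{r\ge K_0}\binom{N_I}r\big(A\|\chi'\|\big)^{2r}.$$
Now $E\binom{N_I}r\le(nh^d)^r/r!$ and $nh^dA^2\le c_2^2K_0$. Choose $c_2$ so small that $c_2^2\|\chi'\|^2\le e^{-3}$. The expectation of the last display is then at most
$$\sum_{r\ge K_0}\frac{(e^{-3}K_0)^r}{r!}\le\sum_{r\ge K_0}e^{-2r}\le2n^{-2}.$$
On a unit cube, total variation is at most half the $L^2$ distance. It is also subadditive over products. Averaging over the design, which has the same law under both hypotheses, shows that the two mixture distributions of the sample are at total variation distance at most $h^{-d}/n$. This tends to zero.

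*Conclusion.* Given an estimator with quantile function $\check Q$, decide between the hypotheses according to the sign of $\lambda(\check Q)$. For large $n$, the average of the two error probabilities is at least $1/4$. By (14) and the Cauchy-Schwarz inequality, an error implies $\|\check Q-Q^*\|\ge\epsilon$. The maximal risk is therefore at least $\epsilon^2/4$, which is of order $\omega^{-2-2\alpha}\asymp\rho_n$. □
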